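\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lov}{\bar\vartheta}

\title{$t$-Wise Independence with Local Dependencies:\\ Beyond the Chromatic Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a sum of $n$ variables in $[0,1]$, indexed by the vertices of a graph $G$ of maximum degree $d$, such that the variables of each independent set are $t$-wise independent. Gradwohl and Yehudayoff, following Janson, bounded the deviations of $X$ in terms of the chromatic number. We show that for even $q\ll\min\{t/d,\,n/d^4\}$ the $q$-th central moment is governed by a semidefinite parameter, which is at most the Lov\'asz number of the complement of $G$. In this range our bound on the $L^q$ norm is optimal on every graph, up to a factor $\sqrt{\pi/2}+o(1)$. For even $t\ll n/d^4$ we also treat the moment of full order $t$. There the chromatic number may be replaced by $1+\sqrt d$ if $G$ is triangle-free, and by $1+\lambda$ if $G$ is regular with second eigenvalue $\lambda\ge0$.
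\end{abstract}

\section{Introduction}

Hoeffding's inequality \cite{H63} says that a sum $X=\sum_{i=1}^nX_i$ of independent variables in $[0,1]$ has Gaussian tails around its mean $\mu$. Much work has gone into weakening the assumption of independence.

One direction describes the dependencies by a graph $G$, and asks only that the variables of each independent set of $G$ be independent. Janson \cite{J04} proved that then
\begin{equation}\label{eq:janson}
\Pr[|X-\mu|\ge a]\le 2\exp\left(-\frac{2a^2}{n\chi_f(G)}\right),
\end{equation}
where $\chi_f$ is the fractional chromatic number. Other proofs and related bounds, also based on colorings, appear in \cite{PRW17,ZA22,BV26}. Cumulant methods give Gaussian tails with the true variance in a moderate range \cite{DE13,FMN16}. However, they require any two vertex sets with no edge between them to be independent of each other, and this is a much stronger assumption.

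A second direction is $t$-wise independence \cite{BR94,SSS95}, for which Skorski \cite{S22} obtained moment bounds of optimal order. Gradwohl and Yehudayoff \cite{GY07} joined the two directions. They showed that if $t$ is even and the variables of each independent set are $t$-wise independent, then
\begin{equation}\label{eq:GY}
\Pr[|X-\mu|\ge a]<2\sqrt{\pi t}\left(\frac{\sqrt{nt\,\chi(G)}}{a}\right)^t .
\end{equation}
Recently Saks, Srinivasan and Valieva \cite{SSV26} gave bounds in a related but more structured model, in which the $X_i$ are functions of an underlying family with limited independence.

In this note we keep the model of \cite{GY07}, and show that when $n$ is large compared with the maximum degree $d$, colorings do not give the right answer. For even moments of order $q\ll\min\{t/d,\,n/d^4\}$, the right answer on every graph is given by a semidefinite parameter $\psi(G)\le\chi_f(G)$. In the corresponding range of $a$ we replace $\chi_f$ by $\psi$ in \eqref{eq:janson}. For $t\ll n/d^4$ we also replace $\chi$ in \eqref{eq:GY} by local or spectral quantities. The new parameters can be polynomially smaller than $\chi_f$. To the best of our knowledge, no such bounds on tails or higher moments were known in this model, even without the restriction to $t$-wise independence.

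We do not split $X$ into color classes. Instead we evaluate the independence polynomial of $G$ at the centered variables, and use that its coefficients of degree $1,\ldots,t$ have mean zero. For the empty graph these coefficients are the elementary symmetric polynomials, whose use under limited independence is due to Schmidt, Siegel and Srinivasan \cite{SSS95}; see also Gopalan and Yehudayoff \cite{GoY20}. We control them by the classical cluster expansion, which Scott and Sokal \cite{SS05} connected with dependency graphs.

\subsection{Motivation}

We describe two situations in which the new bounds give a polynomial gain.

\subsubsection{Sparse neighborhoods}
The bounded-degree corollary of \cite{GY07}, which was applied there to large games, uses \eqref{eq:GY} with $d+1$ in place of $\chi$. Suppose that $t\ll n/d^4$. Corollary~\ref{cor:top} then replaces $d+1$ by $1+\sqrt{d\beta}$, where $\beta$ bounds the chromatic numbers of the neighborhoods. Triangle-free graphs have $\beta=1$, while their fractional chromatic number can be of order $d/\log d$.

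\subsubsection{Random regular graphs}
Fix a large $d$, and let $G$ be a random $d$-regular graph with $n\to\infty$. With high probability $\chi_f(G)\ge d/(2\ln d)$ \cite{B81}, and all nontrivial eigenvalues have absolute value at most $2\sqrt d$ \cite{F08}. Colorings therefore bound the $L^t$ norm of $X-\mu$ by nothing better than order $\sqrt{ntd/\log d}$. Our results show that for every even $t\ll n/d^4$, the largest possible value of this norm is $\Theta(d^{1/4}\sqrt{nt})$. See Remark~\ref{rem:random}.

\section{Definitions}

Throughout, $G$ is a simple graph on $[n]$ with adjacency matrix $A$ and maximum degree $d$, and $D=d+1$. The neighborhood of $v$ is $N(v)$. We write $i\simeq j$ if $i$ and $j$ are equal or adjacent, and $\sum_{i\simeq j}$ runs over ordered pairs. The identity matrix is $I$ and the all-ones matrix is $J$.

We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The $\ell_p$ norm of a vector is $|w|_p$, and $\|Z\|_q=(\E|Z|^q)^{1/q}$ for a random variable. For even $q$, let $\gamma_q=((q-1)!!)^{1/q}$ be the $L^q$ norm of a standard Gaussian. By Stirling's formula,
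\begin{equation}\label{eq:gamma}
\sqrt{q/e}\le\gamma_q\le 2^{1/(2q)}\sqrt{q/e}\le\sqrt q .
\end{equation}

The first definition is the model of \cite{GY07}.

\begin{definition}[$t$-agree]
Variables $X_1,\ldots,X_n$ \emph{$t$-agree} with $G$ if $(X_i)_{i\in T}$ are mutually independent for every independent set $T$ of at most $t$ vertices. They \emph{agree} with $G$ if they $t$-agree with it for every $t$.
\end{definition}

The next two definitions concern only the graph.

\begin{definition}[the parameter $\psi$]
Call a positive semidefinite $n\times n$ matrix $M$ \emph{feasible} if $M_{ii}=1$ for all $i$, and $M_{ij}=0$ whenever $i\not\simeq j$. Set
\[
\psi(G)=\frac1n\max\Big\{\sum_{i,j}M_{ij}\ :\ M\text{ is feasible}\Big\}.
\]
\end{definition}

\begin{definition}[certificate]
A \emph{certificate} for $G$ is a positive semidefinite matrix $Q$ with $Q_{ij}=-1$ for every edge $ij$. Its \emph{value} is $1+\tr(Q)/n$, and its \emph{width} is $1+\max_i\sum_j|Q_{ij}|$.
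\end{definition}

The width is always at least $D$, and the smallest value of a certificate is $\psi(G)$ (Lemma~\ref{lem:dual}). These notions come from the theory of the Lov\'asz number \cite{L79}. Let $\lov(G)$ denote the Lov\'asz number of the complement of $G$. It is the least $k$ for which some certificate has all diagonal entries equal to $k-1$; such a certificate is a rescaled strict vector coloring \cite{KMS98}. Thus
\[
1\le\psi(G)\le\lov(G)\le\chi_f(G)\le\chi(G)\le D .
\]
The number $\sqrt{n\psi(G)}$ is the parameter $L(G)$ of Balla, Letzter and Sudakov \cite{BLS20}, who show that $\psi=\lov$ for vertex-transitive graphs.

\section{Results}

In the first four statements, $t\ge2$ is even, the variables $X_1,\ldots,X_n$ take values in $[0,1]$ and $t$-agree with $G$, and $X=\sum_iX_i$, $\mu=\E X$, $\psi=\psi(G)$. No attempt was made to optimize the constants in the error terms. We begin with the main theorem.

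\begin{theorem}\label{thm:main}
Let $q$ be even, with $2\le q\le t$ and $qD^4\le n$. Then
\[
\|X-\mu\|_q\le(1+1000\,\varepsilon)\,\frac{\gamma_q}{2}\sqrt{n\psi},
\qquad\text{where}\quad
\varepsilon=\Big(\frac{qD}{t}\Big)^{1/2}+\Big(\frac{qD^4}{n}\Big)^{1/6}.
\]
\end{theorem}

\begin{corollary}\label{cor:tail}
For every $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, such that
\[
\Pr[|X-\mu|\ge a]\le4\exp\left(-\frac{(2-\delta)a^2}{n\psi}\right)
\]
for all $a>0$ with $a^2/(n\psi)\le c\min\{t/D,\ n/D^4\}$.
\end{corollary}

If the variables agree with $G$, we may let $t\to\infty$. The corollary then holds for all $a\le\sqrt{c\psi}\,n/D^2$, which includes deviations linear in $n$ when the degree is bounded.

Theorem~\ref{thm:main} is sharp when $t$ is much larger than $qD$. The next theorem needs no extra independence, and so it also applies when $t$ is a small constant. The price is a dependence on the width.

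\begin{theorem}\label{thm:top}
If $G$ has a certificate of value at most $\kappa$ and width at most $B$, then
\[
\|X-\mu\|_t\le\frac{\gamma_t}{2}\sqrt{n\kappa}+26\,(nBDt^2)^{1/3}.
\]
\end{theorem}

\noindent Two choices of certificate give bounds of the same form as \eqref{eq:GY}.

\begin{corollary}\label{cor:top}
There is an absolute constant $c>0$ such that if $tD^4\le cn$, then for every $a>0$,
\[
\Pr[|X-\mu|\ge a]\le\frac{\E(X-\mu)^t}{a^t}\le\sqrt2\left(\frac{\sqrt{nt\kappa}}{3a}\right)^t
\]
for each of the following choices of $\kappa$.
\begin{enumerate}
\item[(a)] $\kappa=1+\sqrt{d\beta}$, where $\beta\ge1$ is such that $\lov(G[N(v)])\le\beta$ for every non-isolated vertex $v$. In particular, $\kappa=1+\sqrt d$ if $G$ is triangle-free.
\item[(b)] $\kappa=1+\lambda$, if $G$ is regular and $\lambda\ge0$ is at least the second largest eigenvalue of $A$.
\end{enumerate}
\end{corollary}

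Part (a) applies to every graph, and the best choice of $\beta$ gives $\kappa\le d+1$. Finally, $\psi$ is the correct parameter for each individual graph.

\begin{theorem}\label{thm:lower}
For every graph $G$ there are $Be(1/2)$ variables $X_1,\ldots,X_n$ that agree with $G$, and whose sum $X$ satisfies, for every even $q\ge2$ and every $u>0$,
\begin{gather*}
\|X-\mu\|_q\ge\Big(1-\frac{2qD^2}{n}\Big)\sqrt{\frac2\pi}\cdot\frac{\gamma_q}{2}\sqrt{n\psi},\\
\Pr\left[X-\mu\ge\sqrt{n\psi}\left(\frac{u}{\sqrt{2\pi}}\Big(1-\frac{u^2D^2}{6n}\Big)-1\right)\right]\ge\frac12e^{-u^2/2-u}.
\end{gather*}
\end{theorem}

So when $\varepsilon\to0$, Theorem~\ref{thm:main} is optimal on every graph up to the factor $\sqrt{\pi/2}+o(1)$, and $\sqrt{\pi/2}<1.26$. Similarly, when $1\ll a^2/(n\psi)\ll\min\{t/D,n/D^4\}$, the worst-case tail probability is $\exp(-Ka^2/(n\psi))$ with $2-o(1)\le K\le\pi+o(1)$.

\begin{remark}\label{rem:random}
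Let $G$ be $d$-regular, with all nontrivial eigenvalues in $[-2\sqrt d,2\sqrt d]$. The matrix $I+A/(2\sqrt d)$ is feasible, so $\psi\ge1+\sqrt d/2$. By Corollary~\ref{cor:top}(b) and Theorem~\ref{thm:lower}, the worst case of $\|X-\mu\|_t$ is $\Theta(d^{1/4}\sqrt{nt})$ for even $t\ll n/D^4$. For fixed $d$, a random $d$-regular graph is triangle-free with probability bounded away from zero. Hence the order $\sqrt d$ in part (a) is optimal as well.
\end{remark}

\begin{remark}
Our bounds do not supersede \eqref{eq:GY} for all parameters. That bound needs no assumption on the degree, and on a bipartite graph it can be better than Corollary~\ref{cor:top}. We do not claim that the power $D^4$ is optimal, and we do not know whether the term $qD/t$ in Theorem~\ref{thm:main} can be removed for all graphs.
\end{remark}

\section{Proof of Main Results}

We need three lemmas that follow from standard arguments. The first is semidefinite duality.

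\begin{lemma}\label{lem:dual}
There are a feasible matrix $M$ and a certificate $Q$ such that the numbers $k_i=1+Q_{ii}$ satisfy
\[
k_i=\sum_jM_{ij},\qquad 1\le k_i\le D,\qquad\sum_ik_i=n\psi .
\]
No certificate has value less than $\psi$.
\end{lemma}

\begin{proof}
For every feasible $M$ and every certificate $Q$ we have
$0\le\tr(QM)=n+\tr Q-\sum_{i,j}M_{ij}$. Maximizing $\sum M_{ij}$ and minimizing $n+\tr Q$ are dual semidefinite programs. Both are strictly feasible, by $M=I$ and $Q=DI-A$. So both optima are attained and equal, and an optimal pair satisfies $QM=0$. The $i$-th diagonal entry of this equation reads $Q_{ii}=\sum_{j\in N(i)}M_{ij}$. Finally, $Q_{ii}\ge0$ and $|M_{ij}|\le1$.
\end{proof}

The second is a weighted form of the argument of \cite{J04,GY07}. We use it only for error terms.

\begin{lemma}\label{lem:crude}
Let $m\ge2$ be even. Let $(Z_e)$ be centered variables that $m$-agree with a finite graph $H$, and suppose $|Z_e|\le b_e$. Then
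\[
\Big\|\sum_eZ_e\Big\|_m^2\le m\sum_{e\simeq f}b_eb_f .
\]
If $H=G$, the right side is at most $mD|b|_2^2$.
\end{lemma}

\begin{proof}
We may assume that all $b_e>0$. Give each vertex $e$ an independent exponential clock of rate $b_e$, and let $T$ be the set of vertices whose clock rings before those of all their neighbors. Then $T$ is an independent set, and $\pi_e=\Pr[e\in T]=b_e/\sum_{f\simeq e}b_f$.

For fixed $T$, the $m$-th moment of $\sum_{e\in T}Z_e/\pi_e$ is the same as for independent summands. A centered variable in $[-b,b]$ is dominated in convex order by a uniform element of $\{-b,b\}$. So Khintchine's inequality bounds the $L^m$ norm of this sum by $(m\sum_{e\in T}b_e^2/\pi_e^2)^{1/2}$. Since $\sum_eZ_e=\E_T\sum_{e\in T}Z_e/\pi_e$, the inequalities of Minkowski and Jensen give $\|\sum_eZ_e\|_m^2\le m\sum_eb_e^2/\pi_e$, as required. The last claim follows from $2b_eb_f\le b_e^2+b_f^2$.
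\end{proof}

The third concerns the independence polynomial. For $y\in\R^n$ define
\[
e_k(y)=\sum_{\substack{T\text{ independent}\\|T|=k}}\ \prod_{i\in T}y_i,
\qquad V(y)=\sum_{i\simeq j}y_iy_j=y^\top(I+A)y ,
\]
and define $p_j(y)$ by the identity of formal power series
\begin{equation}\label{eq:formal}
\sum_{k\ge0}e_k(y)z^k=\exp\Big(\sum_{j\ge1}p_j(y)\frac{z^j}{j}\Big).
\end{equation}
If $Y=(Y_1,\ldots,Y_n)$ is centered and $t$-agrees with $G$, then
\begin{equation}\label{eq:zero}
e_0(Y)=1\qquad\text{and}\qquad\E\,e_k(Y)=0\quad\text{for }1\le k\le t .
\end{equation}

\begin{lemma}\label{lem:cluster}
We have $p_1(y)=\sum_iy_i$ and $p_2(y)=-V(y)$. For $j\ge2$,
\[
|p_j(y)|\le c_jD^{j-1}|y|_j^j,\qquad\text{where }c_j=j^{j-1}/j! .
\]
Here $c_2=1$, $c_3=3/2$, $c_4=8/3$, and $c_{j+1}\le3c_j$.
\end{lemma}

\begin{proof}
The formulas for $p_1$ and $p_2$ follow from $2e_2(y)=(\sum_iy_i)^2-V(y)$. For $v\in[n]^j$, let $H_v$ be the graph on $[j]$ in which distinct $a,b$ are adjacent if $v_a\simeq v_b$. Let $\phi(v)$ be the sum of $(-1)^{|E(F)|}$ over the connected spanning subgraphs $F$ of $H_v$. The Mayer expansion states that
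\[
p_j(y)=\frac1{(j-1)!}\sum_{v\in[n]^j}\phi(v)\,y_{v_1}\cdots y_{v_j}.
\]
Penrose's inequality \cite{P67} states that $|\phi(v)|$ is at most the number $\tau(v)$ of spanning trees of $H_v$. Both facts are proved in \cite[Section 2]{SS05}. By the AM--GM inequality and the symmetry of $\tau$,
\[
\sum_v\tau(v)|y_{v_1}\cdots y_{v_j}|\le\sum_v\tau(v)|y_{v_1}|^j\le j^{j-2}D^{j-1}|y|_j^j .
\]
Indeed, there are $j^{j-2}$ trees on $[j]$, and given $v_1$, each is contained in $H_v$ for at most $D^{j-1}$ choices of $v$. Finally, $c_{j+1}/c_j=(1+1/j)^{j-1}<3$.
\end{proof}

\subsection{Reduction to a quadratic form}

We now show that $V$ acts as a random variance for the sum. The first step is deterministic.

\begin{lemma}\label{lem:coef}
Let $q\ge2$ be even, let $R>0$, and put $r=q/R$. Let $p_1,p_2,\ldots$ be real numbers with
\[
(p_2)_-\,r^2+\sum_{j\ge3}|p_j|r^j\le q ,
\]
and write $\exp(\sum_jp_jz^j/j)=\sum_kf_kz^k$. Then
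\[
q!\,f_q\ge(|p_1|-2R)_+^q-(5R)^q .
\]
\end{lemma}

\begin{proof}
Assume first that $p_2\le0$, so that $\sum_{j\ge2}|p_j|r^j\le q$. Replacing $z$ by $-z$ does not change $f_q$ or $p_2$, so we may assume $p_1\ge0$.

Suppose that $p_1\ge2R$. We prove by induction that $kf_k\ge(p_1-R)f_{k-1}>0$ for $1\le k\le q$. For $k=1$ this holds since $f_0=1$ and $f_1=p_1$. If it holds for all $l<k$, then $f_l\ge f_{l-1}/r$ for these $l$. Hence $0<f_{k-j}\le r^{j-1}f_{k-1}$ for $1\le j\le k$, and Newton's identity gives
\[
kf_k=\sum_{j=1}^kp_jf_{k-j}\ge\Big(p_1-\sum_{j\ge2}|p_j|r^{j-1}\Big)f_{k-1}\ge(p_1-R)f_{k-1}.
\]
Therefore $q!f_q\ge(p_1-R)^q$, which suffices.

Suppose that $p_1<2R$. Then
\[
|f_q|(r/3)^q\le\exp\Big(\sum_j|p_j|\frac{(r/3)^j}{j}\Big)\le\exp\Big(\frac{2q}3+\frac q{18}\Big).
\]
By the AM--GM inequality $q!\le(3q/4)^q$. Since $\frac94e^{13/18}<5$, we get $q!|f_q|\le(5R)^q$, which again suffices.

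Now let $p_2>0$. Let $\tilde f_q(s)$ be the coefficient obtained when $(p_1,p_2)$ is replaced by $(s,0)$, and let $g$ be a standard Gaussian. The identity $e^{p_2z^2/2}=\E e^{\sqrt{p_2}gz}$ holds coefficient by coefficient, so $f_q=\E\tilde f_q(p_1+\sqrt{p_2}\,g)$. We have already shown that $q!\tilde f_q(s)\ge(|s|-2R)_+^q-(5R)^q$ for all real $s$. The right side is convex in $s$, and Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:master}
Let $q\ge2$ be even. Let $Y_1,\ldots,Y_n$ be centered variables in $[-1,1]$ that $q$-agree with $G$, and let $S=\sum_iY_i$. For $\sigma\ge0$ put $U=(V(Y)-\sigma^2)_+$. Then
\[
\|S\|_q\le\gamma_q\sigma+10\sqrt{q\|U\|_{q/2}}+14\,(nD^2q^2)^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda=(nD^2q^2)^{1/3}$. If $27qD>n$, then $\Lambda>n/9$ and the claim is trivial. So assume $27qD\le n$, which means $\Lambda\ge3qD$. Define
\[
\sum_kf_kz^k=e^{\sigma^2z^2/2}\sum_ke_k(Y)z^k .
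\]
By \eqref{eq:zero}, $\E[q!f_q]=q!\,(\sigma^2/2)^{q/2}/(q/2)!=(\gamma_q\sigma)^q$. By Lemma~\ref{lem:cluster}, this series has the form of Lemma~\ref{lem:coef}, with $p_1=S$, $p_2=\sigma^2-V(Y)$, and $p_j=p_j(Y)$ for $j\ge3$.

Let $R=\sqrt{2qU}+2\Lambda$ and $r=q/R$. Then $(p_2)_-r^2=Ur^2\le q/2$. Also $Dr\le1/6$, so
\[
\sum_{j\ge3}|p_j|r^j\le\frac32nD^2r^3\sum_{k\ge0}(3Dr)^k\le3nD^2\Big(\frac q{2\Lambda}\Big)^3<\frac q2 .
\]
Thus Lemma~\ref{lem:coef} applies to every outcome. Taking expectations,
\[
\E(|S|-2R)_+^q\le(\gamma_q\sigma)^q+5^q\,\E R^q .
\]
Hence $\|S\|_q\le\gamma_q\sigma+7\|R\|_q$. It remains to note that $\|R\|_q\le\sqrt{2q\|U\|_{q/2}}+2\Lambda$.
\end{proof}

\subsection{The bound for every graph}

The form $V$ is indefinite in general. The next lemma says that, like a true variance, $V(Y)$ is nevertheless unlikely to be very negative.

\begin{lemma}\label{lem:neg}
Let $t,q\ge2$ be even. Let $Y_1,\ldots,Y_n$ be centered variables that $t$-agree with $G$, with $|Y_i|\le w_i$. Then
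\[
\|V(Y)_-\|_{q/2}\le300\left(\frac{qD}{t}\,|w|_2^2+\sqrt{qD^3}\,|w|_4^2\right).
\]
\end{lemma}

\begin{proof}
We first treat small weights. Assume that
\begin{equation}\label{eq:small}
D|w|_\infty\le1/48\qquad\text{and}\qquad D|w|_2^2\le t/100 .
\end{equation}
Put $h=D^3|w|_4^4$ and $S=\sum_iY_i$, and abbreviate $V(Y),e_k(Y),p_j(Y)$ to $V,e_k,p_j$. For $0<r\le8$, Lemma~\ref{lem:cluster} gives
\[
\sum_{j\ge2}|p_j|\frac{r^j}j\le\frac{r^2}2D|w|_2^2\sum_{k\ge0}(3rD|w|_\infty)^k\le\frac{r^2t}{100}.
\]
So \eqref{eq:formal} is a numerical identity for $|z|\le8$, and
\begin{equation}\label{eq:major}
\sum_k|e_k|r^k\le\exp\big(r|S|+r^2t/100\big)\qquad(0<r\le8).
\end{equation}
Similarly, $\sum_{j\ge4}|p_j|/j\le\frac23h\sum_{k\ge0}16^{-k}\le h$. Evaluate \eqref{eq:formal} at $z=1$ and at $z=-1$, and compare the arithmetic and geometric means of the two values. This yields
\begin{equation}\label{eq:even}
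\sum_{k\text{ even}}e_k\ge\exp\Big(\sum_{j\text{ even}}\frac{p_j}j\Big)\ge e^{-V/2-h}.
\end{equation}

Let $P$ be the sum of $e_k$ over even $k\le t$, so that $\E P=1$ by \eqref{eq:zero}. We claim that for every outcome
\begin{equation}\label{eq:point}
e^{-V/2-h}\le P+1+2(10S/t)^t .
\end{equation}
If $|S|\le t/8$, then \eqref{eq:major} with $r=8$ gives $\sum_{k>t}|e_k|\le8^{-t}e^{1.64t}\le1$, and \eqref{eq:point} follows from \eqref{eq:even}. If $|S|>t/8$, use \eqref{eq:major} with $r=t/(8|S|)<1$ to get
\[
|P|\le r^{-t}e^{t/8+t/100}\le(10S/t)^t .
\]
In this case $|V|\le D|w|_2^2$ also gives $e^{-V/2-h}\le e^{t/200}\le(10S/t)^t$, and \eqref{eq:point} follows again.

By Lemma~\ref{lem:crude} and \eqref{eq:small}, $\|S\|_t\le t/10$. So \eqref{eq:point} implies that $\zeta=-V/2-h-\ln4$ satisfies $\E e^\zeta\le1$. Consequently $\E\zeta_+^m\le m!\le m^m$ for every integer $m\ge1$. Taking $m=q/2$, we conclude that under \eqref{eq:small},
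\begin{equation}\label{eq:smallcase}
\|V_-\|_{q/2}\le q+2h+2\ln4\le3q+2D^3|w|_4^4 .
\end{equation}

Now let $w\ne0$ be arbitrary. Define $s>0$ and $b>0$ by
\[
s^{-2}=\frac{100D}t|w|_2^2+40\sqrt{D^3/q}\;|w|_4^2,\qquad b=\frac1{48sD}.
\]
Let $Y_i'=Y_i$ if $w_i\le b$, and $Y_i'=0$ otherwise. The variables $sY_i'$ satisfy \eqref{eq:small}, with weights $sw_i$ or $0$ respectively. Therefore \eqref{eq:smallcase} gives
\[
\|V(Y')_-\|_{q/2}\le3qs^{-2}+2s^2D^3|w|_4^4 .
\]
If $\max\{w_i,w_j\}>b$, then $w_iw_j\le(w_i^4+w_j^4)/b^2$. Hence
\[
|V(Y)-V(Y')|\le2D|w|_4^4/b^2=4608\,s^2D^3|w|_4^4 .
\]
Adding the two bounds and substituting the value of $s$,
\[
\|V(Y)_-\|_{q/2}\le\frac{300qD}t|w|_2^2+\Big(120+\frac{4610}{40}\Big)\sqrt{qD^3}\,|w|_4^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y_i=X_i-\E X_i$, so that $|Y_i|\le1$ and $\E Y_i^2\le1/4$. Take $Q$ and $k_i$ from Lemma~\ref{lem:dual}. Let $\xi$ be a centered Gaussian vector with covariance $Q$, independent of $Y$, and write $\xi Y=(\xi_iY_i)_{i\in[n]}$. Since $1+Q_{ij}=0$ on edges,
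\[
V(Y)+\E_\xi V(\xi Y)=\sum_{i\simeq j}(1+Q_{ij})Y_iY_j=\sum_ik_iY_i^2 .
\]
Put $\sigma^2=n\psi/4$, which is at least $\sum_ik_i\E Y_i^2$. Then
\[
U=(V(Y)-\sigma^2)_+\le\Big|\sum_ik_i(Y_i^2-\E Y_i^2)\Big|+\E_\xi\big[V(\xi Y)_-\big].
\]
We have $\sum_ik_i^2\le Dn\psi$. So by Lemma~\ref{lem:crude}, the first term has $L^q$ norm at most $\sqrt{qD^2n\psi}$.

For the second term, apply Lemma~\ref{lem:neg} to $\xi Y$ for each fixed $\xi$, with $w_i=|\xi_i|$. Then average over $\xi$ by Minkowski's inequality, using
\[
\E|\xi|_2^2=\tr Q\le n\psi,\qquad\E|\xi|_4^2\le\Big(3\sum_iQ_{ii}^2\Big)^{1/2}\le\sqrt{3Dn\psi}.
\]
As $\psi\ge1$, the two terms together give
\[
\|U\|_{q/2}\le n\psi\left(300\,\frac{qD}t+521\sqrt{\frac{qD^4}n}\right).
\]
Since $qD^4\le n$, it follows that $10\sqrt{q\|U\|_{q/2}}\le230\,\varepsilon\sqrt{qn\psi}$. Moreover,
\[
(nD^2q^2)^{1/3}=\sqrt{qn}\,(qD^4/n)^{1/6}\le\varepsilon\sqrt{qn\psi}.
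\]
Lemma~\ref{lem:master} now yields $\|X-\mu\|_q\le\frac{\gamma_q}2\sqrt{n\psi}+244\,\varepsilon\sqrt{qn\psi}$. The theorem follows from $\sqrt q\le\sqrt e\,\gamma_q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Put $x=2(2-\delta)a^2/(n\psi)$, so that the claimed bound is $4e^{-x/2}$. We may assume $x\ge2$, as otherwise this exceeds $1$. Let $q$ be the largest even integer with $q\le x$. Then $q\le4c\min\{t/D,n/D^4\}$. If $c$ is small enough in terms of $\delta$, Theorem~\ref{thm:main} applies and $(1+1000\varepsilon)^2\le2/(2-\delta)$. Thus $\|X-\mu\|_q\le\gamma_qa/\sqrt x$. By Markov's inequality and \eqref{eq:gamma},
\[
\Pr[|X-\mu|\ge a]\le\sqrt2\Big(\frac q{ex}\Big)^{q/2}\le\sqrt2\,e^{-q/2}\le\sqrt2\,e^{1-x/2}<4e^{-x/2}.\qedhere
\]
\end{proof}

\subsection{The moment of full order}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
Let $Y_i=X_i-\E X_i$ and $\sigma^2=n\kappa/4$. Let $Q$ be the certificate, and put $K=I+A+Q$ and $W=Y^\top KY$. Since $Q$ is positive semidefinite, $V(Y)\le W$. Since $K$ vanishes on edges,
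\[
\E W=\sum_i(1+Q_{ii})\E Y_i^2\le\sigma^2 .
\]
If $t=2$, then $\E(X-\mu)^2=\E V(Y)\le\sigma^2$ and we are done. So let $t\ge4$, and let $m$ be the largest even integer with $m\le t/2$. Note that $m\ge t/3$.

For each ordered pair $e=(i,j)$ that is not an edge, including the pairs with $i=j$, put
\[
Z_e=K_{ij}(Y_iY_j-\E Y_iY_j),\qquad b_e=|K_{ij}| .
\]
Then $|Z_e|\le b_e$ and $W-\E W=\sum_eZ_e$. Define a graph $H$ on these pairs by joining two distinct pairs if an entry of one is equal or adjacent to an entry of the other. An independent set of at most $m$ vertices of $H$ consists of disjoint pairs, whose union is an independent set of $G$ of size at most $t$. Hence the $Z_e$ $m$-agree with $H$.

Every row of $K$ has $\ell_1$ norm at most $B$. Thus $\sum_eb_e\le nB$, and $\sum_{f\simeq e}b_f\le4DB$ for each $e$. The variable $U=(V(Y)-\sigma^2)_+$ is at most $|W-\E W|$, so Lemma~\ref{lem:crude} gives
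\[
\|U\|_m^2\le4mnDB^2\le2tnDB^2 .
\]
Also $0\le U\le nD$. Since $2/3\le2m/t\le1$,
\[
\Big\|\frac U{nD}\Big\|_{t/2}\le\Big\|\frac U{nD}\Big\|_m^{2m/t}\le\Big\|\frac U{nD}\Big\|_m^{2/3},
\]
and so $\|U\|_{t/2}\le(2tn^2D^2B^2)^{1/3}$. Lemma~\ref{lem:master} with $q=t$, together with $B\ge D$, gives
\[
\|X-\mu\|_t\le\gamma_t\sigma+(10\cdot2^{1/6}+14)(nBDt^2)^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:top}]
Assume $c\le1/2$. In both cases we construct a certificate of value at most $\kappa/(1-c)$ and width at most $6D\kappa$. If $d=0$ we take $Q=0$, so let $d\ge1$.

(a) The construction is a matrix version of the neighborhood arguments used to bound $\lov$ in \cite{AK98,BLS20}. For each non-isolated $v$, take a certificate for $G[N(v)]$ with constant diagonal $\beta-1$, add the all-ones matrix on $N(v)$, and extend by zeros to an $n\times n$ matrix $F^v$. For isolated $v$ put $F^v=0$. Then $F^v$ vanishes on edges, its entries have absolute value at most $\beta$, and $x^\top F^vx\ge(\sum_{i\in N(v)}x_i)^2$. With $s=\sqrt{d\beta}$, set
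\[
Q=\frac s2I-A+\frac1{2s}\sum_vF^v .
\]
This matrix equals $-1$ on edges, and
\[
x^\top Qx\ge\frac1{2s}\sum_v\Big(sx_v-\sum_{i\in N(v)}x_i\Big)^2\ge0 .
\]
Its diagonal entries are at most $s/2+d\beta/(2s)=s$, so its value is at most $\kappa$. Its width is at most $1+s/2+d+d^2\beta/(2s)\le D\kappa$.

(b) We may assume $\lambda\le d$. Set
\[
Q=\frac{\lambda I-A+(d/n)J}{1-d/n}.
\]
The numerator has eigenvalue $\lambda$ on the all-ones vector, and is positive semidefinite on its orthogonal complement. So $Q$ is a certificate. Since $d/n\le c$, its value is $(1+\lambda)/(1-d/n)\le\kappa/(1-c)$, and its width is at most $1+6d$.

In both cases, Theorem~\ref{thm:top} and \eqref{eq:gamma} give
\[
\|X-\mu\|_t\le2^{1/(2t)}\sqrt{nt\kappa}\left(\frac1{2\sqrt{e(1-c)}}+48\Big(\frac{tD^4}{n\kappa}\Big)^{1/6}\right).
\]
As $2\sqrt e>3$, the last factor is at most $1/3$ when $c$ is small enough. Markov's inequality completes the proof.
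\end{proof}

\subsection{The lower bound}

We round a Gaussian vector to its signs, as in Nesterov's $2/\pi$ theorem \cite{N98}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M$ and $k_i$ from Lemma~\ref{lem:dual}. Let $\xi$ be a centered Gaussian vector with covariance $M$, and let $X_i$ be the indicator of $\xi_i>0$. Uncorrelated jointly Gaussian variables are independent, so the $X_i$ agree with $G$.

The variable $g=\sum_i\xi_i/\sqrt{n\psi}$ is a standard Gaussian, and $\rho_i=\E[\xi_ig]=k_i/\sqrt{n\psi}$. Thus
\[
0<\rho_i\le1,\qquad\sum_i\rho_i=\sqrt{n\psi},\qquad\rho_i^2\le D^2/n .
\]
Let $\Phi$ be the standard normal distribution function. For $x\ge0$ we have $\Phi(x)-\frac12\ge(x-x^3/6)/\sqrt{2\pi}$. So for $u\ge0$,
\begin{equation}\label{eq:mean}
h(u):=\sum_i\Big(\Phi(\rho_iu)-\frac12\Big)\ge\sqrt{\frac{n\psi}{2\pi}}\Big(u-\frac{D^2u^3}{6n}\Big).
\end{equation}

Given $g$, the variable $\xi_i$ is Gaussian with mean $\rho_ig$ and variance at most $1$. Hence $\E[X_i-\frac12\mid g]$ has the sign of $g$, and its absolute value is at least $\Phi(\rho_i|g|)-\frac12$. Therefore $|\E[X-\mu\mid g]|\ge h(|g|)$. By the inequalities of Jensen and Minkowski,
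\[
\|X-\mu\|_q\ge\sqrt{\frac{n\psi}{2\pi}}\Big(\gamma_q-\frac{D^2}{6n}\gamma_{3q}^3\Big).
\]
By \eqref{eq:gamma}, $\gamma_{3q}^3\le(3q)^{3/2}\le9q\gamma_q$. This proves the first claim.

For the second claim, let $\tilde\Pr$ be the measure with density $e^{ug-u^2/2}$ with respect to $\Pr$. Under $\tilde\Pr$, the vector $\xi$ is Gaussian with mean $u\rho$ and covariance $M$. So $X$ has mean $\mu+h(u)$, and the $X_i$ still agree with $G$. Four times their covariance matrix becomes feasible after adding a nonnegative diagonal matrix. Hence $X$ has variance at most $n\psi/4$ under $\tilde\Pr$.

By Chebyshev's inequality, $\tilde\Pr[X-\mu<h(u)-\sqrt{n\psi}]\le1/4$. Also $\tilde\Pr[g>u+1]\le1/4$. So the event
\[
\big\{X-\mu\ge h(u)-\sqrt{n\psi},\ \ g\le u+1\big\}
\]
has $\tilde\Pr$-probability at least $1/2$. On this event $d\Pr/d\tilde\Pr\ge e^{-u^2/2-u}$. Together with \eqref{eq:mean}, this proves the second claim.
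\end{proof}

\end{document}
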